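# How Long Does It Take to Learn a Teammate's Task?

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how long an ad hoc agent needs to learn a task from a teammate that best responds to the agent's last $N$ actions. The task is an unknown fully cooperative matrix game, with $m$ actions for the agent and $k$ for the teammate, and payoffs are never observed. For all fixed $m,k\ge2$, we show that learning the teammate's response to every possible content of its memory takes $\Theta(N(\log N)^{\kappa})$ steps, where $\kappa=\max\{m-3,0\}$ if $k\ge3$ and $\kappa=\max\{m-4,0\}$ if $k=2$. The upper bound is deterministic and allows arbitrary tie-breaking by the teammate. The lower bound holds for randomized agents. The same rate gives the worst-case regret on sets of tasks that can be told apart. Every method that spends a full memory window on each query is slower by at least a logarithmic factor.

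**Keywords** ad hoc teamwork · task identification · bounded memory · geometry of numbers

## 1 Introduction

An agent that joins an unfamiliar team [19] may have to work out what the team is trying to do. Melo and Sardinha [15] call this *task identification* and give a concrete model for it. The task is a matrix game known only to the teammate, the teammate best responds to the last $N$ actions of the agent, and the agent sees only the teammate's actions. Their theoretical results concern regret as the number of steps grows. The role of the memory length is examined experimentally, for $N\le3$.

We ask how the time needed for identification depends on $N$. To find out how the teammate reacts to a mixture of actions, the agent must first write that mixture into the teammate's memory, which takes $N$ steps. However, the teammate answers at every step, and consecutive windows overlap. A well-chosen action sequence could therefore ask many useful questions in one pass through the memory. Does a constant number of passes suffice?

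Our contributions are threefold. First, we give a policy that identifies the task in $O(N(\log N)^\kappa)$ steps, with the rates in Table 1. Second, we prove a matching lower bound for every $m$ and $k$. In particular, a constant number of passes suffices exactly when $m\le3$ or $(m,k)=(4,2)$. Third, we show that the same rate measures the payoff lost while learning.

**Table 1** Order of the optimal identification time.

| | $m\le3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|
| $k=2$ | $N$ | $N$ | $N\log^{m-4}N$ |
| $k\ge3$ | $N$ | $N\log N$ | $N\log^{m-3}N$ |

## 2 The Task Identification Problem

### 2.1 Identification Through a Sliding Window

The following example shows why identification can be slow.

> **Example 1** An agent orders a part each day from one of three suppliers. Its teammate chooses one of three production plans, based on the numbers $x_1,x_2,x_3$ of orders placed with each supplier over the last $N=4$ days. The plans are worth
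> $$x_1-3x_2+20x_3,\qquad 3x_2-x_1,\qquad \theta(x_1+x_2+x_3).$$
> In one task $\theta=-1/10$, and in another $\theta=1/10$. The best responses in the two tasks differ only at $x=(3,1,0)$. An agent that never produces this window cannot tell them apart. ◇

The time needed depends on how many windows can hide such a difference, and on how many of them fit in one pass. Our results determine both quantities.

### 2.2 Related Work

Stone et al [20] study how to lead a memory-bounded best-response teammate when the task is known. Melo and Sardinha [15] make the task unknown and propose an online learning approach and a POMDP approach.

The closest work on bounded memory concerns opponents. Blum and Dutz [4] show how to win almost every round of certain competitive games against the same type of player, without observing payoffs. They do not need the whole response map. Ahmadi et al [1] observe that a deterministic count-based opponent can be identified among $M$ candidates in $O(NM)$ steps. One of their planning algorithms splits the window into a leaving part and an entering part, as we do.

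Learning from best-response queries is well studied in Stackelberg games [12]. Brown et al [5] simulate such queries in repeated play by holding each one until it fills the relevant window of the other player's history. Ananthakrishnan et al [2] account for the time needed to move between queries, for unbounded memory and with the goal of finding a local equilibrium. We show that simulating queries one at a time is never optimal for our problem.

Our geometric tools come from exact learning and integer programming. For $k=2$ a response map is a threshold function on a grid, and the teaching sets of such functions were studied in [6, 10, 18]. Bounds on the number of vertices of integer hulls rest on a reflection argument of Shevchenko [17] and Hayes and Larman [9]; see also [7]. We use that argument in Lemmas 4 and 10. Lower bounds on that number are due to Veselov [21] and Bárány et al [3], and Lemma 9 adapts the averaging approach of [21]. Proposing a central hypothesis and learning from counterexamples goes back to Maass and Turán [13]; see also [8]. These works count points or queries, whereas here the points must occur as windows of a single sequence.

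## 3 Tackling the Task Identification Problem

### 3.1 Notation and Nomenclature

The agent has actions $1,\dots,m$ and the teammate has actions $1,\dots,k$, where $m,k\ge2$. As in [15], the teammate may stand for several agents acting as one. We write $L=\log_2N$ and take $N$ large. Implicit constants depend only on $m$ and $k$.

A *task* is a matrix $U\in\mathbb R^{m\times k}$. For $x\in\mathbb R^m$ let
$$|x|=\sum_i x_i,\qquad U_b(x)=\sum_i x_iU(i,b),\qquad \mathrm{BR}_U(x)=\operatorname*{argmax}_b U_b(x).$$
Let $\Delta=\{x\ge0:|x|=N\}$ and $X=\Delta\cap\mathbb Z^m$. The elements of $X$ are called *profiles*. Inequalities between vectors are coordinatewise.

### 3.2 Problem Formulation

The two players act simultaneously, and the agent observes only the teammate's actions. Let $x(n)$ count the agent's last $\min\{n,N\}$ actions after step $n$. We adopt the teammate model of [15], with $N$ known.

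**Assumption 1 (Bounded Rationality)** *At step $n+1$ the teammate plays an action in $\mathrm{BR}_U(x(n))$.*

The agent *visits* a profile $x$ when $x(n)=x$. The teammate's next action is the *label* of $x$.

A policy *identifies the task in $t$ steps* if, for every $U$ and every teammate satisfying Assumption 1, it stops within $t$ steps and outputs a map $\hat f$ with
$$\hat f(x)\in\mathrm{BR}_U(x)\qquad\text{for all }x\in X.$$
A task is *tie-free* if each profile has a unique best response. In that case $\hat f$ must be the *response map* $f_U$, which describes everything the teammate can reveal once its memory is full. The matrix itself cannot be recovered: for instance, adding a constant to a row changes no best response.

Throughout,
$$\kappa=\begin{cases}\max\{m-4,0\}&\text{if }k=2,\\ \max\{m-3,0\}&\text{if }k\ge3.\end{cases}$$

### 3.3 An Optimal Identification Policy

The basic operation is a *sweep*. The agent loads the memory in a chosen order and then overwrites it, so that the window passes through a prescribed list of profiles.

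> **Example 1 (cont.)** The eight actions $1,1,1,2,2,3,3,3$ visit $(3,1,0)$, $(2,2,0)$, $(1,2,1)$, $(0,2,2)$ and $(0,1,3)$. Loading these profiles separately would take twenty steps. ◇

To test a hypothesis, it is enough to visit the vertices of the convex hulls of its label classes. We show that these can be arranged into $O(L^{\max\{m-3,0\}})$ sweeps. Up to order $L$ hypotheses may be tried, so testing each in full would lose a logarithmic factor. Algorithm 1 first runs cheaper tests on a few hyperplanes, chosen so that the full test fails only $O(1)$ times. Here a *flat* is the affine hull of a set of profiles.

**Algorithm 1** Learning the response map on a flat $F$.

1. Choose a central hypothesis $h$, given the labels seen so far.
2. For each label $b$ that $h$ takes on $F$, let $A_b=h^{-1}(b)\cap F$. If $A_b$ affinely spans $F$, test $h$ on the hyperplanes of Lemma 5. Otherwise test $h$ on the affine hull of $A_b$.
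3. If all these tests pass, test $h$ on $F$.
4. If that test also passes, return $h$. After any failed test, go to step 1.

**Theorem 1** *There is a deterministic policy that identifies the task in $O(NL^\kappa)$ steps.*

*Proof* See Appendix A.1. □

For $k\ge3$ and $m\ge4$, the policy is Algorithm 1, restarted a bounded number of times to handle ties. For $k=2$, an adaptive phase of $O(N)$ steps first confines all remaining doubt to $O(1)$ hyperplanes, which lowers the exponent by one. The linear cases need two further arguments in the plane.

### 3.4 A Matching Lower Bound

**Theorem 2** *There is a set of $O(L^{\kappa+1})$ tie-free tasks with the following property. If a randomized policy stops within $t$ steps and, on each of these tasks, outputs the response map with probability at least $2/3$, then $t=\Omega(NL^\kappa)$.*

*Proof* For $\kappa\ge1$ we construct a base task and $\Theta(L^{\kappa+1})$ variants, each differing from it at one profile. Any $N$ consecutive steps visit only $O(L)$ of these profiles. See Appendix A.2. □

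The bound therefore applies to the setting of [15], where the agent is given a finite list of tasks, even when the list is short. The shorter windows of the first $N-1$ steps do not help, since all our tasks behave identically on them.

## 4 Consequences for Ad Hoc Teamwork

Identification also costs payoff. If $a_t,b_t$ are the actions at step $t$, define the regret
$$R_n(U)=n\max_{i,b}U(i,b)-\mathbb E\sum_{t=1}^nU(a_t,b_t).$$
Call a set of tasks *distinguishable* if any two of them have disjoint best-response sets at some profile.

**Corollary 1** *For every distinguishable set of tasks with payoffs in $[0,1]$, some policy has $\sup_nR_n(U)=O(NL^\kappa)$ on all of them. There is such a set for which every policy with $R_n(U)=o(n)$ on all tasks has $\sup_nR_n(U)=\Omega(NL^\kappa)$ on one of them.*

*Proof* See Appendix A.3. □

We close with two comparisons. First, a method that reads one label every $N$ steps needs $\Omega(NL^{\kappa+1})$ steps, whichever query algorithm it simulates. For $\kappa\ge1$, the proof of Theorem 2 shows that $\Omega(L^{\kappa+1})$ labels must be read. For $\kappa=0$, there are at least $N$ response maps, so $\Omega(L)$ labels are needed. Theorem 1 improves on all such methods.

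Second, predicting the teammate is much easier than identifying its task. There are only $N^{O(1)}$ response maps (Appendix A.1.1). For a tie-free task, voting among the consistent maps thus makes only $O(L)$ prediction errors once the memory is full. A small prediction loss, as sought by the online approach of [15], says little about whether the task has been identified.

## 5 Conclusions

This paper determines the order of the time needed to learn a task from a memory-bounded best-response teammate, for all fixed numbers of actions. From $m=4$ on, each further action of the agent costs a factor $\log N$. The teammate's number of actions affects the exponent only through whether it exceeds two.

The results are asymptotic in $N$. We have not optimized the constants or the computation performed by the agent. Natural next questions are the dependence on $m$ and $k$ when these grow with $N$, and the effect of noisy best responses.

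## A Proofs

### A.1 Proof of Theorem 1

After some preliminaries, the proof has three steps:

- we analyze Algorithm 1;
- we improve the result for $k=2$;
- we treat $m\le3$.

#### A.1.1 Preliminary results and notation

Let $\mathcal F$ be the set of response maps of tie-free tasks. We use three elementary facts.

**(F1)** If $f\in\mathcal F$ equals $b$ on a set of profiles, it equals $b$ on every profile in their convex hull.

**(F2)** Each $f\in\mathcal F$ is induced by an integer matrix with entries of size $N^{O(1)}$. This follows from Cramer's rule, applied to the feasible system $U_{f(x)}(x)-U_b(x)\ge1$ for $x\in X$ and $b\ne f(x)$. Hence $|\mathcal F|\le N^{O(1)}$.

**(F3)** For every $U$, the map $x\mapsto\min\mathrm{BR}_U(x)$ belongs to $\mathcal F$. To see this, subtract $\varepsilon b$ from column $b$ for a small $\varepsilon>0$.

The lattice of a flat $F$ is $\Lambda=F\cap\mathbb Z^m$. A hyperplane of $F$ is tacitly replaced by the flat spanned by its profiles whenever we test or learn on it. The *width* of a compact convex set in $F$ is the minimum of $\max\ell-\min\ell$ on that set, over nonconstant affine functions $\ell$ that are integral on $\Lambda$. We use three classical results.

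- *Flatness theorem* [11]. There is $\omega=\omega(m)$ such that, for any lattice of dimension less than $m$, a convex body with no interior lattice point has width at most $\omega$.
- *Centerpoint theorem* [14]. For each finite $V\subset\mathbb R^d$ there is a point such that every closed halfspace containing it contains at least $|V|/(d+1)$ points of $V$.
- *Plane cones* [16, Section 1.6]. In a pointed rational plane cone, a nonzero lattice vector that is not the sum of two nonzero lattice vectors of the cone lies on the boundary of the convex hull of the cone's nonzero lattice vectors.

**Lemma 1** *It suffices to prove Theorem 1 for tie-free tasks, with a policy that uses only the labels of full windows that it has itself written.*

*Proof* Let $K$ be the closed convex cone of matrices $W$ such that $b\in\mathrm{BR}_W(x)$ for every observed profile $x$ with answer $b$. Run the tie-free policy, and restart it whenever $\dim K$ drops. There are at most $mk$ restarts.

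On observing $(x,b)$, update $K$ and give the policy the least $b'$ such that $W_{b'}(x)=W_b(x)$ on the linear span of $K$. A linear form that is nonnegative on $K$ and vanishes at a relative interior point vanishes on that span. So, until the next restart, all labels given in the current run equal $\min\mathrm{BR}_W(x)$, for every $W$ in the relative interior of the current $K$.

By (F3), each run obeys the tie-free time bound. A completed run outputs best responses for all such $W$. By continuity these are best responses for all of $K$, which contains the true task. □

From now on the true task is tie-free, with response map $f$. Small perturbations do not change $f$, so we may take the true matrix to be generic.

**Lemma 2 (Sweeps)** *Let $x^1,\dots,x^s$ be profiles with $x^t=A^t+B^t$, where $A^t,B^t$ are nonnegative real vectors, $A^t$ is nonincreasing in $t$ and $B^t$ is nondecreasing. Then all of them can be visited in $2N$ steps.*

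*Proof* Rounding $A^t$ down and $B^t$ up preserves the hypotheses, so we may regard them as multisets of actions. Play, in order,
$$x^1-A^1,\ A^1-A^2,\ \dots,\ A^{s-1}-A^s,\ A^s,\qquad B^1,\ B^2-B^1,\ \dots,\ B^s-B^{s-1}.$$
The first group has $N$ actions. After $|B^t|=N-|A^t|$ further actions, exactly $A^t$ remains of the first group, and the window is $x^t$. □

In particular, one sweep visits any sequence in which each coordinate is monotone. Thus $O(N)$ steps visit all profiles on a line, or on the boundary of a convex polygon.

**Lemma 3 (Steering)** *Let $x^0,x^1,\dots$ be profiles that vanish wherever $x^0$ does, each chosen after seeing the labels of the earlier ones. Let*
$$d_t=\max_{i:\,x^0_i>0}\frac{|x_i^{t+1}-x_i^t|}{x_i^0}.$$
*If $\sum_td_t\le1/2$, then all of them can be visited in $2N$ steps.*

*Proof* We may assume that consecutive profiles differ. Give the $j$-th copy of action $i$ in $x^0$ the mark $j/x_i^0$, and play these $N$ actions in order of their marks.

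Let $\theta_t=2\sum_{s<t}d_s$ and $u=x^{t+1}-x^t$. In stage $t$, the entries with marks in $(\theta_t,\theta_{t+1}]$ leave the window. They include $n_i\ge2|u_i|$ copies of action $i$. Meanwhile the agent plays action $i$ exactly $n_i+u_i$ times, and so reaches $x^{t+1}$.

Since $n_i+u_i>0$ whenever $n_i>0$, the stage may begin by repeating the oldest action in the window. This move does not depend on $x^{t+1}$, and the label of $x^t$ is observed while it is made. □

#### A.1.2 Analysis of Algorithm 1

**Lemma 4 (Testing)** *Let $h\in\mathcal F$ and let $F$ be a flat of dimension at most $e$. In $O(NL^{\max\{e-2,0\}})$ steps the agent can either visit a profile of $F$ where $f\ne h$, or conclude that $f=h$ on $F$.*

*Proof* By (F1) it suffices to visit, for each $b$, the vertices of $\operatorname{conv}(h^{-1}(b)\cap F)$. Represent $h$ by a matrix $W$ as in (F2). Then $h^{-1}(b)\cap F$ is the set of integer points of the polytope $\{x\in\Delta\cap F:b\in\mathrm{BR}_W(x)\}$, which has $O(1)$ facets.

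Triangulate this polytope using its own vertices. This gives $O(1)$ simplices, faces included. Fix one, with vertices $v_0,\dots,v_s$, and let $Y$ be the set of required points in its relative interior. If $s\le1$, one sweep visits $Y$. Suppose $s\ge2$.

The barycentric coordinates $\lambda_j(x)$ of $x\in Y$ are positive rationals with denominators $N^{O(1)}$. Hence $l_j(x)=\lfloor\log_2\lambda_j(x)\rfloor$ takes $O(L)$ values. Moreover,
$$\text{no distinct }x,y\in Y\text{ satisfy }l_j(x)\le l_j(y)\text{ for all }j.\tag{1}$$
Otherwise $2y-x$ would be an integer point of the simplex, and $y$ would not be a vertex of the hull.

Partition $Y$ according to:

- the index of a largest $\lambda_j$, which we renumber as $0$, and the value of $l_0$;
- the value of $\beta=\lceil(s+1)\lambda_s\rceil/(s+1)$;
- the differences $l_j-l_1$ for $2\le j\le s-1$.

Since $\lambda_0\ge1/(s+1)$, there are $O(L^{s-2})$ classes. Let $x\ne y$ lie in one class, with $l_1(x)\le l_1(y)$. Then $l_j(x)\le l_j(y)$ for all $j<s$, so (1) gives $l_s(x)>l_s(y)$. It follows that the values of $l_1$ in a class are distinct. When the class is sorted by $l_1$, the coordinates $\lambda_1,\dots,\lambda_{s-1}$ increase and $\lambda_s$ decreases.

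Write each point as $A+B$, where
$$A=\lambda_sv_s+\Big(1-\beta-\sum_{j=1}^{s-1}\lambda_j\Big)v_0,\qquad B=\sum_{j=1}^{s-1}\lambda_jv_j+(\beta-\lambda_s)v_0.$$
All coefficients are nonnegative, because $0\le\beta-\lambda_s<1/(s+1)\le\lambda_0$. Along the class, $A$ is nonincreasing and $B$ is nondecreasing. By Lemma 2, each class takes one sweep. □

**Lemma 5** *Let $h\in\mathcal F$, let $F$ be a flat of dimension $e\ge1$, and suppose that $A=h^{-1}(b)\cap F$ affinely spans $F$. There are $O(1)$ hyperplanes of $F$, not depending on $f$, such that if $f=h$ on them, then $f^{-1}(b)\cap F\subseteq A$.*

*Proof* Let $W$ be a tie-free matrix inducing $h$. For each $b'\ne b$ do the following. Put $g=W_{b'}-W_b$, which is negative on $A$. For $j=0,\dots,e$, let $p_j$ maximize $g$ on $A\setminus\operatorname{aff}(p_0,\dots,p_{j-1})$. Every point of $A$ with $g>g(p_e)$ then lies in the hyperplane $G=\operatorname{aff}(p_0,\dots,p_{e-1})$.

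Take one hyperplane through each $p_j$. Also take all hyperplanes $\{\ell=c\}$, where $c$ is an integer with $|c|\le2\omega$, and $\ell$ is nonconstant, affine and integral on $\Lambda$, with $\ell(p_0)=0$ and $|\ell(p_j)|\le2\omega$ for all $j$. There are $O(1)$ of these, since the integers $\ell(p_j)$ determine $\ell$.

Suppose that $f=h$ on all chosen hyperplanes, but that $f(y)=b$ for some profile $y\in F\setminus A$. Choose such a $y$ closest to $\operatorname{conv}A$. Use the construction for $b'=h(y)$, so that $g(y)>0$, and let $T=\operatorname{conv}(p_0,\dots,p_e,y)$.

A lattice point interior to $T$ has label $b$ by (F1). By convexity of the distance, it is closer to $\operatorname{conv}A$ than $y$, so it belongs to $A$. It also has $g>g(p_e)$, so it lies in $G$.

Let $z$ be a point of $T$ farthest from $G$. The interior of $(z+T)/2$ misses $G$, and so has no lattice point. Hence $T$ has width at most $2\omega$. This puts $y$ on one of the chosen hyperplanes, contradicting $f(y)\ne h(y)$. □

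**Proposition 1** *For $e\ge3$, Algorithm 1 learns $f$ on any flat of dimension at most $e$ in $O(NL^{e-2})$ steps.*

*Proof* A single point is trivial, so let $\dim F\ge1$. Choose one tie-free matrix for each map in $\mathcal F$ consistent with the labels seen. Let $W$ be a centerpoint of these matrices, and use $h(x)=\min\mathrm{BR}_W(x)$ in step 1.

For $b\ne h(x)$, the closed halfspace $\{U:U_{h(x)}(x)\ge U_b(x)\}$ contains $W$. So at least a fraction $1/(mk+1)$ of the consistent maps do not give $x$ the label $b$. This has two consequences: $h$ agrees with all earlier labels, and each failed test removes that fraction of the maps. By (F2) there are $O(L)$ iterations. Step 2 tests $O(1)$ flats of dimension at most $e-1$, so its total cost is $O(L\cdot NL^{e-3})$.

Suppose step 3 finds $x$ with $f(x)=b\ne h(x)$. Since step 2 passed, Lemma 5 shows that $A_b$ does not span $F$, and therefore $x\notin\operatorname{aff}A_b$. All profiles of $F$ seen with label $b$ in earlier iterations lie in $A_b$. Thus the affine dimension of the set of profiles of $F$ seen with label $b$ increases. This happens at most $k(e+1)$ times, so step 3 costs $O(NL^{e-2})$ in total. □

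Taking $e=m-1$ proves Theorem 1 for $k\ge3$ and $m\ge4$.

#### A.1.3 Teammates with two actions

Let $k=2$ and $\varphi=U_1-U_2$. We identify labels with signs of $\varphi$. By genericity, $\varphi$ has no zero at any integer point with $|x|=N$.

The next two lemmas concern any affine lattice $\Lambda$ spanning a Euclidean space of dimension less than $m$, and any affine $\varphi$ without zeros on $\Lambda$. We write $B(z,r)$ for a closed ball.

**Lemma 6** *Suppose $\varphi$ has a zero in $B(z,r/2)$. Call $x\in\Lambda$ doubtful if some affine $\varphi'$ has the same strict signs as $\varphi$ on $\Lambda\cap B(z,r)$ but $\varphi(x)\varphi'(x)\le0$. For $C\ge1$, the doubtful points in $B(z,Cr)$ lie on $O(C)$ hyperplanes.*

*Proof* Normalize so that $z=0$, $r=1$ and $\|\nabla\varphi\|=1$. Let $H=\{\varphi=0\}$. Choose a doubtful $x\in B(0,C)$ maximizing $\delta=|\varphi(x)|$, with witness $\varphi'$. Then $0<\delta\le2C$.

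Write $\varphi'=a\varphi+g$, with $g$ constant in the direction normal to $H$. The disc $H\cap B(0,3/4)$ has radius at least $1/2$. Let $\varepsilon$ be the maximum of $|g|$ on it, attained at $y$. Then $\|\nabla g\|\le2\varepsilon$ and $|g(x)|\le3C\varepsilon$. From $\varphi(x)\varphi'(x)\le0$ we get $a\delta\le3C\varepsilon$.

After negating both functions if necessary, $g(y)=-\varepsilon$. On the set
$$Z=\{w\in B(y,1/4):0<\varphi(w)\le\delta/(10C)\}\subseteq B(0,1)$$
we have $g\le-\varepsilon/2$ and $a\varphi\le\varepsilon/2$. Hence $\varphi'\le0<\varphi$ there, and $Z$ has no lattice point.

The set $Z$ contains an open cylinder of radius $1/8$ and height $\delta/(10C)$, with axis normal to $H$. All doubtful points in $B(0,C)$ lie in a parallel cylinder of radius $C$ and height $2\delta$. By flatness and scaling, the latter has width at most $20C\omega$. □

**Lemma 7** *There is a constant $\gamma\ge1$ such that the signs on $\Lambda\cap B(z,r)$ can be determined by observing signs at lattice points along an adaptive closed path from $z$ of length at most $\gamma r$.*

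*Proof* We use induction on the dimension, dimension zero being trivial. By induction, learning the signs on a hyperplane section of the ball takes length $O(r)$.

If some ball of radius $r/24$ misses $\Lambda$, then $B(z,r)$ has width at most $24\omega$, and $O(1)$ sections suffice.

Otherwise, place a grid of mesh $r/24$ on a cube of half-side $2r$ centered at $z$. Observe a lattice point within $r/24$ of each grid point. This takes length $O(r)$. The hull of the observed points contains $B(z,r)$, so we are done if their signs agree.

If the signs do not agree, two observed points at distance at most $r/8$ have opposite signs. Let $z'$ be one of them, and learn $B(z',r/4)$ recursively. By Lemma 6, the points of $B(z,r)$ whose signs remain undetermined lie on $O(1)$ hyperplanes. The agent knows this finite set, so it can find such hyperplanes and learn their sections.

The recursion ends because small enough balls can miss $\Lambda$. Its total length is $O(r+r/4+r/16+\cdots)$. □

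**Lemma 8** *Let $P\subseteq\Delta$ be a polytope spanning a flat $F$, with both sets $R_\pm=\{x\in P:\pm\varphi(x)\ge0\}$ nonempty. Suppose the agent knows numbers $c_i^\pm$ such that*
$$c_i^\pm\le\max_{x\in R_\pm}x_i\le10c_i^\pm\qquad\text{for all }i.$$
*Then $O(N)$ steps determine the labels of all profiles of $P$ outside $O(1)$ known hyperplanes of $F$.*

*Proof* Put $c_i=\min\{c_i^+,c_i^-\}$. A profile of $P$ with $x_i>10c_i$ has a known label. If $c_i=0$ for a coordinate not identically zero on $F$, the hyperplane $x_i=0$ suffices. So we may discard the coordinates that vanish on $F$ and assume $c>0$.

For each $i$, the segment between maximizers of $x_i$ on $R_+$ and $R_-$ contains a zero of $\varphi$ with $x_i\ge c_i$. The average $z^*$ of these zeros lies in $R_+\cap R_-$. It therefore belongs to
$$Z=\{x\in F:c/m\le x\le10c\}.$$

Give $F$ the Euclidean norm $\|u\|^2=\sum_i(u_i/c_i)^2$, and let $r=1/(4m\gamma)$. Take an $r/2$-net of $Z$ with $O(1)$ points. For each net point $z$, follow the path of Lemma 7 for $B(z,r)$.

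This path has length at most $1/(4m)$. Its lattice points therefore satisfy $x\ge c/(2m)$, so they are profiles, and $\sum_td_t\le1/2$ in Lemma 3. Each path thus takes $O(N)$ steps.

For some net point, $z^*\in B(z,r/2)$. Apply Lemma 6 there, with a constant $C$ for which $B(z,Cr)$ contains $F\cap\{0\le x\le10c\}$. □

**Proposition 2** *For $k=2$, $O(N)$ steps determine $f$ outside $O(1)$ known flats of dimension at most $m-2$.*

*Proof* Sweep the edges of $\Delta$. If only one label occurs, (F1) finishes the proof. Otherwise let $c_i^\pm$ be the largest value of $x_i$ seen on the edges with label $\pm$, and take $P=\Delta$.

The vertices of $R_\pm$ lie on the edges, so $c_i^\pm\le\max_{R_\pm}x_i<c_i^\pm+1$. If some $c_i^\pm$ is zero, all profiles with that label lie in the hyperplane $x_i=0$. Otherwise Lemma 8 applies. □

Propositions 1 and 2 prove Theorem 1 for $k=2$ and $m\ge5$. The case $m=4$ follows from Proposition 2 and the next result.

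**Proposition 3** *For $k=2$, the map $f$ can be learned on any two-dimensional flat $F$ in $O(N)$ steps.*

*Proof* Visit the vertices of the polygon $\operatorname{conv}(X\cap F)$. If their labels agree, we are done. Otherwise the vertices of each label form an arc. The polygon is covered by the hulls of the two arcs, on which $f$ is known, and by at most two triangles spanned by their endpoints. Fix such a triangle $T$, with vertices of both labels.

For each vertex $u$ of $T$, visit the profiles on the boundary of $\operatorname{conv}((T\cap X)\setminus\{u\})$. Among those with the same label as $u$, if any, take two that are extreme in angle as seen from $u$. Sweep the lines joining them to $u$. All this takes $O(N)$ steps.

Define $R_\pm$ as in Lemma 8, with $P=T$. We claim that there are visited points $u,q_1,q_2\in R_+$ with
$$X\cap R_+\subseteq u+[0,2](q_1-u)+[0,2](q_2-u),\tag{2}$$
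and likewise for $R_-$.

Let $u$ be a vertex of $T$ maximizing $\varphi$. Move the origin to $u$, and let $K$ be the cone spanned by $T$. Within $K$, the set $R_+$ is defined by upper bounds on two linear forms that are nonnegative on $K$. So if $p,p'\in K$ and $p+p'\in R_+$, then $p,p'\in R_+$.

The claim is trivial if $u$ is the only profile in $R_+$. Otherwise let $p_1,p_2$ be the primitive lattice vectors on the extreme rays of the cone generated by $X\cap R_+$. They may coincide, and both lie in $R_+$.

If $p_j$ were the sum of two nonzero lattice vectors of $K$, both would lie in $R_+$ and hence on the same extreme ray. This contradicts primitivity. By the result on plane cones, $p_j$ was visited, and so its line was swept. Let $q_j=n_jp_j$ be its last multiple in $R_+$. Each profile in $R_+$ equals $\alpha_1p_1+\alpha_2p_2$ with $\alpha_j\ge0$ and $\alpha_jp_j\in R_+$. Thus $\alpha_j<n_j+1\le2n_j$, which proves (2).

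Return to the original coordinates, and let $S_\pm$ be the hull of the visited profiles in $R_\pm$. If either has width at most $2\omega$, then (2) confines the profiles of that label to $O(1)$ known lines. We sweep these lines and are done.

Otherwise let $c_i^\pm=\max_{S_\pm}x_i$. By (2), every profile in $R_\pm$ has $x_i\le5c_i^\pm$. If $z$ maximizes $x_i$ on $R_\pm$, then $(z+R_\pm)/2$ has width greater than $\omega$, so it contains a profile. Hence $z_i\le10c_i^\pm$. Lemma 8 now leaves $O(1)$ lines, which we sweep. □

#### A.1.4 Agents with at most three actions

**Proposition 4** *For $m\le3$ and any fixed $k$, the map $f$ can be learned in $O(N)$ steps.*

*Proof* For $m=2$ one sweep suffices. Let $m=3$, and call the profiles with $x_3=t$ *row $t$*. A *switch* is a pair of adjacent profiles in a row with different labels. Its position is the smaller value of $x_1$.

A row is *settled* if its ends and both members of each of its switches have been visited. Equivalently, its ends have been visited, and any two consecutive visited profiles in it are adjacent or have the same label. So the agent can recognize a settled row, and it knows $f$ there. Begin by sweeping the sides of $\Delta$.

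For generic $U$, the points of $\Delta$ where two given actions are both best responses form a *tie segment*, possibly empty, on a line not parallel to the rows. Adjacent profiles form a switch exactly when a tie segment passes between them. The rows split into at most $q=k^2$ *blocks* of consecutive rows, where all rows in a block meet the same tie segments.

We settle an interval $J$ of rows recursively. If $|J|\le4q$, sweep every row. Otherwise let $s=\lfloor|J|/(2q)\rfloor$, and sweep every $s$-th row of $J$. There are at most $4q+1$ such *sampled* rows, each with fewer than $k$ switches.

For each choice of one switch in each of two consecutive sampled rows, let $\lambda(t)$ be the affine function interpolating their positions. Visit all profiles in $J$ with $|x_1-\lambda(x_3)|\le4q+2$. These lie on $O(1)$ sequences
$$t\mapsto\big(\lfloor\lambda(t)\rfloor+j,\ N-j-\lfloor\lambda(t)+t\rfloor,\ t\big)$$
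with monotone coordinates, so the total cost is $O(N)$.

Some block has at least $2s$ rows in $J$, and so contains two consecutive sampled rows. Let $x_1=\mu(t)$ describe a tie segment meeting this block. One of our functions $\lambda$ is within $1$ of $\mu$ on both rows. Hence $|\mu-\lambda|\le1+|J|/s\le4q+1$ on $J$. All rows of this block in $J$ are therefore settled.

Remove from $J$ every maximal run of settled rows that contains a sampled row, and recurse on the at most $4q+2$ remaining intervals. Each meets fewer blocks than $J$ does. The recursion has depth at most $q$, and so makes $O(1)$ calls. □

This completes the proof of Theorem 1.

### A.2 Proof of Theorem 2

We specify tasks by their linear forms $U_b$. In every task the teammate plays action 1 at the first step.

If $\kappa=0$, take the two tasks with $U_1=0$, $U_2(x)=x_1-|x|/(N\pm\frac12)$, and $U_b(x)=-|x|$ for $b\ge3$. Call one the base task and the other its variant. Their responses differ exactly when $x_1=1$ and $|x|=N$, so at least $N$ steps are needed.

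Now let $\kappa\ge1$.

#### A.2.1 Exposed vectors

Put $d=m-1$ and $\varepsilon=1/(8m^m)$, and choose a prime $p$ with $N<p\le2N$. For $a\in\{0,\dots,p-1\}^{d-1}$ let
$$\Gamma=\Big\{u\in\mathbb Z_{\ge0}^d:\ u_d\ge1,\ \sum_{i<d}a_iu_i\equiv u_d\pmod p\Big\}.$$
A *candidate* is a vector $v\in\mathbb Z_{\ge1}^d$ with $\gcd(v_1,\dots,v_d)=1$ and $\prod_iv_i\le\varepsilon p$. If $k=2$ we also require $v_d=1$. Let $\psi_v(u)=\sum_iu_i/v_i$, so that $\psi_v(v)=d$. A candidate $v$ is *exposed* if $v\in\Gamma$ and $\psi_v(u)>d$ for every other $u\in\Gamma$.

**Lemma 9** *For some $a$ there are $\Omega(L^{\kappa+1})$ exposed vectors.*

*Proof* The number of positive integer $j$-tuples with product at most $Y$ is asymptotic to $Y(\ln Y)^{j-1}/(j-1)!$. For $j\ge2$, those with a common factor make up a fraction at most $\sum_{g\ge2}g^{-j}+o(1)$, which is bounded away from 1. Use $j=d-1$ if $k=2$, and $j=d$ otherwise. In both cases there are $\Theta(pL^{\kappa+1})$ candidates.

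Choose $a$ uniformly and fix a candidate $v$. Then $\mathbb P[v\in\Gamma]=1/p$. Consider the nonnegative integer vectors $u\ne v$ with $u_d\ge1$ and $\psi_v(u)\le d$. They satisfy $u_i\le dv_i$, so there are at most $m^d\varepsilon p\le p/2$ of them.

No such $u$ is a real multiple of $v$, since $v$ is primitive. Some minor $u_iv_j-u_jv_i$ is therefore nonzero, and its absolute value is at most $d\varepsilon p<p$. So $u$ and $v$ are linearly independent modulo $p$. The two equations on $a$ expressing $u,v\in\Gamma$ are then independent or inconsistent, and $\mathbb P[u,v\in\Gamma]\le1/p^2$.

Hence $v$ is exposed with probability at least $1/(2p)$. The result follows by taking expectations. □

Fix such an $a$, and keep $M=\Theta(L^{\kappa+1})$ exposed vectors. Define
$$\sigma(x)=\sum_{i<d}a_ix_i-px_d,\qquad\pi(x)=(x_1,\dots,x_{d-1},\sigma(x)).$$
Each exposed $v$ equals $\pi(x^v)$ for a unique profile $x^v$. Indeed, $x^v_d=(\sum_{i<d}a_iv_i-v_d)/p$ is an integer between $0$ and $\sum_{i<d}v_i$. The first $d$ coordinates therefore sum to at most $2d\varepsilon p\le N/2$, and $x_m^v$ makes up the remainder.

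**Lemma 10** *Any $N$ consecutive steps visit $O(L)$ of the profiles $x^v$.*

*Proof* First, distinct exposed $v,w$ cannot satisfy both $x^v\le2x^w$ and $x^w\le2x^v$. Suppose they do, with $w_d\le v_d$. Then $u=2v-w$ belongs to $\Gamma\setminus\{v\}$ and $\psi_v(u)+\psi_v(w)=2d$. This contradicts the exposure of $v$.

For $N\le n_0\le n\le n_0+N$, write $x(n)=A(n)+B(n)$, where $A(n)$ counts the actions in the window played up to step $n_0$. Each of the $2m$ coordinates of $A$ and $B$ is monotone in $n$. Each thus moves $O(L)$ times between the ranges $\{0\},[1,2),[2,4),\dots$

The steps therefore split into $O(L)$ intervals in which no range changes. Any two profiles in one interval are within a factor 2 coordinatewise. So each interval visits at most one of the $x^v$. □

#### A.2.2 The tasks

For an exposed $v$, define the linear form
$$D_v(x)=(d+\delta)\frac{|x|}{N}-\psi_v(\pi(x)).$$
Consider the finitely many integer vectors $x\ge0$ with $1\le|x|\le N$ and $\sigma(x)\ge1$. They satisfy $\pi(x)\in\Gamma$. For $\delta=0$ we thus have $D_v(x)\le0$, with equality only at $x^v$. Choose $\delta>0$ so small that, among these vectors, $D_v$ is positive at $x^v$ and negative elsewhere. Let $\eta>0$ be sufficiently small.

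*Case $k\ge3$.* The base task has
$$U_1=0,\qquad U_2(x)=\frac{|x|}{2N}-\sigma(x),\qquad U_b(x)=-|x|\quad(b\ge3).$$
Variant $v$ replaces $U_3$ by $\eta D_v$. If $\sigma(x)\le0$, then $U_2(x)\ge1/(2N)$, and the response is 2 in all tasks. If $\sigma(x)\ge1$, the response is 1, except that variant $v$ responds 3 at $x^v$.

*Case $k=2$.* The base task has
$$U_1=0,\qquad U_2(x)=\frac{|x|}{N}-\sigma(x)-\eta|x|.$$
Variant $v$ replaces the term $-\eta|x|$ by $\eta D_v(x)$. The quantity $|x|/N-\sigma(x)$ has absolute value at least $1/N$, and so decides the response, unless $|x|=N$ and $\sigma(x)=1$. At those profiles the response is 1, except that variant $v$ responds 2 at $x^v$.

In both cases the tasks are tie-free. Over all windows of length at most $N$, variant $v$ differs from the base task only at $x^v$.

Run a policy on the base task and on variant $v$ with the same random choices. The runs coincide unless $x^v$ is visited, while the correct outputs differ. If both succeed with probability at least $2/3$, the base run visits $x^v$ with probability at least $1/3$. Summing over $v$ and applying Lemma 10 gives $M/3=O(Lt/N)$. Hence $t=\Omega(NL^\kappa)$. □

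### A.3 Proof of Corollary 1

For the upper bound, run the policy of Theorem 1. Its output is consistent with exactly one task in a distinguishable set. Then play forever a row containing a largest entry of that task. After $N$ further steps the team earns the maximum payoff at every step.

For the lower bound, rescale the tasks of Appendix A.2 into $[0,1/4]$ by increasing affine maps. Add $3/4$ to row 1 of the base task and to row 2 of each variant. Best responses are unchanged, so the set is distinguishable. Any action other than 1 loses at least $1/2$ in the base task, and action 1 loses at least $1/2$ in each variant.

Suppose that, with probability $\rho>0$, the base run never visits a profile that distinguishes it from a given variant. On this event the two runs coincide, so their regrets sum to at least $\rho n/2$. A policy with sublinear regret must therefore visit a distinguishing profile for every variant, almost surely.

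Cut time into blocks of $N$ steps. At least $\Omega(L^\kappa)$ blocks contain such a visit, by Lemma 10 when $\kappa\ge1$ and trivially otherwise. Every distinguishing profile has $x_1\le N/2$. So each of these blocks, together with its predecessor, contains at least $N/2$ actions other than 1. Each step is counted at most twice, and the regret on the base task is $\Omega(NL^\kappa)$. □
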